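\documentclass[11pt]{article}

\title{An exact ultrametric criterion for asynchronous iterations\\
on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RRpos}{\mathbb{R}_{\ge 0}}
\newcommand{\ms}{m^{\ast}}
\newcommand{\PiOne}{\mathbf{\Pi}^1_1}
\newcommand{\SigTwo}{\mathbf{\Sigma}^1_2}

\begin{document}

\maketitle

\begin{abstract}
The known nested-box and ultrametric conditions for an asynchronous
iteration to reach its fixed point are sufficient, but in general not
necessary. We give a necessary and sufficient condition, for finitely many
processors holding values in arbitrary sets. The iteration must contract
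towards a point in a product ultrametric whose distances lie in a
semilattice, equipped with a notion of strict decrease that is well-founded
below each starting distance. Equivalently, each state must lie in a box
built from the fixed point by two rules that do not mention schedules.
This corrects a theorem of Gurney and removes its finiteness restriction.

We also determine what totally ordered distances can certify. Well-ordered
distances do not suffice, even for two processors with countably many
states: there, convergence is a $\PiOne$-complete property, whereas the
existence of a contracting product ultrametric with well-ordered values is
$\SigTwo$-complete. As an application, an isotone map of $\ZZ^k$ whose
synchronous orbits all reach one fixed point also reaches it
asynchronously.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the coordinates of an iteration are computed by processors that do not
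wait for one another, each update may combine data of very different ages.
One would like to recognize, from the iterated function alone, whether the
fixed point will be reached regardless.

The standard tool is a sequence of nested boxes, each mapped into the next.
It is due to Bertsekas~\cite{Bertsekas83} and, for discrete data, to
\"Uresin and Dubois~\cite{UD90}, who also proved a converse for finite state
spaces. Gurney~\cite{Gurney17} proposed to view the boxes as ultrametric
balls. His main theorem states that an operator converges asynchronously if
and only if, for some ultrametric with finitely many values, it is
non-expanding and strictly contracting on orbits. This needs repair, since
the identity map meets the condition. A sound sufficient condition, with a
product distance that strictly decreases towards the fixed point, was
formally verified by Daggitt, Zmigrod and Griffin~\cite{ZDG18,DZG20}, and
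extended to changing networks in~\cite{DG22}. It is equivalent to a finite
sequence of boxes, and so it can hold only if the number of synchronous
steps to convergence is bounded. Tsitsiklis~\cite{Tsitsiklis87} obtained
necessary and sufficient Lyapunov conditions for a different model, in which
finitely many operators are applied to the current state in an arbitrary
fair order. We know of no earlier box or ultrametric condition that is exact
for iterations with delays on infinite state spaces.

In this paper we give such a condition, for any finite number of processors
and with no assumption on the state sets or the operator. It differs from
Gurney's in three ways. The ultrametric is a product. Contraction is
measured towards the fixed point, as in~\cite{DZG20}. Most importantly,
distances are only partially ordered, and strict decrease is a relation in
its own right. The balls about the fixed point then need not form a chain.

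These changes are needed. We construct a convergent operator for which the
order on distances must contain an infinite descending chain, so that even a
transfinite sequence of nested boxes does not exist. A complexity argument
shows that no Borel change to the execution model would make well-ordered
distances exact. We also identify what the other totally ordered conditions
mean, when arbitrary finite initial histories are allowed. Finitely many
distances correspond to a uniform bound on the number of rounds, and an
arbitrary total order corresponds to the absence of oscillation among
finitely many states. The last part of the paper applies the criterion to
isotone iterations on integer vectors.

\section{Background}
\label{sec:background}

We first fix the execution model (Section~\ref{ssec:async}), and then the
notion of distance (Section~\ref{ssec:ultra}).

\subsection{Asynchronous iterations}
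\label{ssec:async}

Throughout, $M = M_1 \times \dots \times M_k$ is a product of finitely many
nonempty sets, and $\sigma : M \to M$ has components $\sigma_i : M \to M_i$.

\begin{definition}
A \emph{schedule} gives, for each time $t \ge 1$, a set
$\alpha(t) \subseteq \set{1,\dots,k}$ of active processors, and times
$\beta(t,i,j) \in \set{0,\dots,t-1}$. It is \emph{admissible} if each
processor is active infinitely often, and $\beta(t,i,j) \to \infty$ as
$t \to \infty$ for all $i$ and $j$. A \emph{run} is a sequence
$x(0), x(1), \dots$ in $M$ that begins with an arbitrary finite
\emph{history} $x(0),\dots,x(e)$ and, for $t > e$, follows an admissible
schedule:
\[
 x_i(t) = \begin{cases}
   \sigma_i\bigl(x_1(\beta(t,i,1)),\dots,x_k(\beta(t,i,k))\bigr)
      & i \in \alpha(t)\\
   x_i(t-1) & i \notin \alpha(t).
 \end{cases}
\]
The run \emph{ends at} $\ms$ if $x(t) = \ms$ for all large $t$.
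\end{definition}

\begin{definition}
The map $\sigma$ is an \emph{asynchronously contracting operator} (ACO) if
it has a fixed point $\ms$ at which every run with $e = 0$ ends. It is a
\emph{robust} ACO if every run, with any history, ends at $\ms$.
\end{definition}

The fixed point of an ACO is necessarily unique, so this is the definition
of~\cite{Gurney17}. (In~\cite{UD90,DZG20} the name is used for the box
condition instead.) Robustness allows for finitely many arbitrary messages
being in transit at the start. We will characterize both properties.

A \emph{box} is a set $B = \prod_i B_i$ with $B_i \subseteq M_i$. It is
\emph{invariant} if $\sigma(B) \subseteq B$. Intersections of boxes are
boxes, and since $k$ is finite, so are unions of increasing sequences of
boxes. We write
\[
   B^+ = \sigma_1(B) \times \dots \times \sigma_k(B)
\]
for the smallest box containing $\sigma(B)$. If $B$ is an invariant box then
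$B^+ \subseteq B$, and $B^+$ is invariant too.

For $S \subseteq M$, let $[S]$ be the smallest invariant box containing $S$.
If $H_0$ is the smallest box containing $S$, and $H_{l+1}$ is the smallest
box containing $H_l \cup \sigma(H_l)$, then
\begin{equation} \label{eq:hull}
   [S] = H_0 \cup H_1 \cup H_2 \cup \cdots.
\end{equation}
When $S$ is finite, each $H_l$ is finite, and so $[S]$ is countable.

The next definition and lemma are a form of the standard pseudocycle
argument~\cite{UD90,DZG20}.

\begin{definition}
An interval $[t,t']$ is a \emph{round} of a run if each processor $i$ is
active at some time $a_i$, with $e < a_i \le t'$, such that
$\beta(u,i,j) \ge t$ for all $u \ge a_i$ and all $j$.
\end{definition}

By admissibility, every time $t$ is the start of some round.

\begin{lemma} \label{lem:round}
Let $[t,t']$ be a round of a run $x$, and let $B$ be a box.
\begin{enumerate}
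\item[(a)] If $B$ is invariant and contains the history, then it contains
  the whole run.
\item[(b)] If $x(u) \in B$ for all $u \ge t$, then $x(u) \in B^+$ for all
  $u \ge t'$.
\item[(c)] If $B$ is invariant and contains $x(t),\dots,x(t')$, then
  $x(u) \in B$ for all $u \ge t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is an induction on time. For $u \ge t'$, the value $x_i(u)$ was
computed at a time between $a_i$ and $u$. It therefore equals $\sigma_i(y)$,
where $y_j = x_j(u_j)$ for some times $t \le u_j < u$. This gives (b) at
once, and (c) by induction on $u$.
\end{proof}

\subsection{Ultrametric spaces}
\label{ssec:ultra}

Ultrametrics with partially ordered values were developed by Priess-Crampe
and Ribenboim~\cite{PCR96}. We equip the values with a relation that says
what counts as a strict decrease. Its axioms are those of an auxiliary
relation in domain theory~\cite{Gierz03}, together with closure under joins.

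\begin{definition}
A \emph{scale} is a partially ordered set $\Gamma$ with least element $0$
and binary joins $\vee$, together with a relation $\prec$ such that
\begin{enumerate}
\item[(S1)] if $s \prec r$ then $s \le r$;
\item[(S2)] if $s' \le s \prec r \le r'$ then $s' \prec r'$;
\item[(S3)] $0 \prec r$ for all $r$, and if $s \prec r$ and $s' \prec r$
  then $s \vee s' \prec r$.
\end{enumerate}
A \emph{descent} from $r$ is an infinite sequence
$r = r_0 \succ r_1 \succ \cdots$. The element $r$ is \emph{grounded} if
every descent from it reaches $0$.
\end{definition}

By (S2), anything below a grounded element is grounded. If $r$ is grounded
and $r \prec r$, then $r = 0$.

A totally ordered set with a least element has a \emph{standard} scale, in
which $s \prec r$ means that $s < r$ or $s = 0$. All of its elements are
grounded exactly when it is well-ordered. When we speak of totally ordered
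or well-ordered distances, this scale is intended. A contraction constant
$0 < c < 1$ gives a different example: on $\RRpos$, let $s \prec r$ mean
$s \le cr$.

\begin{definition}
An \emph{ultrametric} with values in $\Gamma$ is a symmetric function $d$
such that $d(a,b) = 0$ exactly when $a = b$, and
$d(a,c) \le d(a,b) \vee d(b,c)$. A \emph{product ultrametric} on $M$ is one
of the form
\[
   d(m,n) = d_1(m_1,n_1) \vee \dots \vee d_k(m_k,n_k),
\]
where $d_i$ is an ultrametric on $M_i$. The operator $\sigma$
\emph{contracts towards} $\ms$ if
\[
   d(\sigma(m), \ms) \prec d(m, \ms) \quad \text{for all } m \in M.
\]
\end{definition}

Taking $m = \ms$ shows that such a point is fixed. For a product
ultrametric, each ball $B(\ms; r) = \set{m : d(m,\ms) \le r}$ is a box.

We will build ultrametrics from \emph{heights}, applying a construction
of~\cite{Gurney17} to each coordinate. Suppose that $h_i : M_i \to \Gamma$
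vanishes at $\ms_i$ and nowhere else. Setting
$d_i(a,b) = h_i(a) \vee h_i(b)$ for $a \neq b$ defines an ultrametric on
$M_i$, and the product satisfies $d(m,\ms) = \bigvee_i h_i(m_i)$.

\section{The main result}
\label{sec:main}

The criterion has a metric form and a box form. The second uses the
following replacement for a nested sequence.

\begin{definition}
Let $\ms$ be a fixed point of $\sigma$. The boxes \emph{collapsible} to
$\ms$ form the smallest class that contains $\set{\ms}$ and obeys two rules.
\begin{enumerate}
\item[(R1)] If $C$ is collapsible, and $B$ is a box with
  $\sigma(B) \subseteq C \subseteq B$, then $B$ is collapsible.
\item[(R2)] The union of an increasing sequence of collapsible boxes is
  collapsible.
\end{enumerate}
\end{definition}

Every collapsible box is invariant. Rule (R1) alone gives the classical
finite sequences. In (R2), the terms of the sequence may be collapsible for
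unrelated reasons, so a derivation is a well-founded tree of boxes.

\begin{theorem} \label{thm:main}
Let $M$ be a product of finitely many nonempty sets, and let
$\sigma : M \to M$ be any function. The following are equivalent.
\begin{enumerate}
\item[(1)] $\sigma$ is an ACO.
\item[(2)] There is a product ultrametric $d$, with values in a scale
  $\Gamma$, for which $\sigma$ contracts towards a point $\ms$ and every
  distance $d(m,\ms)$ is grounded.
\item[(3)] There is a fixed point $\ms$ such that every point of $M$ lies in
  a box collapsible to $\ms$.
\end{enumerate}
The equivalence also holds if we require in (1) that $\sigma$ be robust, in
(2) that every element of $\Gamma$ be grounded, and in (3) that every finite
subset of $M$ lie in a collapsible box.
\end{theorem}

Well-founded descent is the classical way of proving
termination~\cite{Floyd67}. What is needed here is a measure that is a join
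of separate contributions from the processors, and whose decrease can be
checked on one synchronous step. We begin with two lemmas for sufficiency.

\begin{lemma} \label{lem:descent}
Suppose that $\sigma$ contracts towards $\ms$ in a product ultrametric. Let
$x$ be a run, and put $r_0 = \bigvee_{u \le e} d(x(u),\ms)$. Then there is a
descent $r_0 \succ r_1 \succ \cdots$ such that, for each $n$, the run
eventually stays in $B(\ms; r_n)$. Each $r_n$ is a join of finitely many of
the distances $d(x(u),\ms)$.
\end{lemma}
\begin{proof}
By (S1), each ball about $\ms$ is an invariant box. Hence the whole run lies
in $B(\ms;r_0)$, by Lemma~\ref{lem:round}(a).

Let $z \in B(\ms;r)^+$. For each $i$ there is a $y$ in $B(\ms;r)$ with
$z_i = \sigma_i(y)$, and so
\[
  d_i(z_i,\ms_i) \le d(\sigma(y),\ms) \prec d(y,\ms) \le r.
\]
From (S2) and (S3) we obtain
\begin{equation} \label{eq:plus}
   d(z,\ms) \prec r \quad \text{for all } z \in B(\ms;r)^+.
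\end{equation}

Now suppose that the run stays in $B(\ms;r_n)$ from time $t$. Choose rounds
$[t,t']$ and $[t',t'']$, and let
\[
   r_{n+1} = \bigvee_{t' \le u \le t''} d(x(u),\ms).
\]
By Lemma~\ref{lem:round}(b) and~\eqref{eq:plus}, each term is $\prec r_n$.
There are finitely many terms, so $r_{n+1} \prec r_n$. By
Lemma~\ref{lem:round}(c), applied to the second round, the run stays in
$B(\ms;r_{n+1})$ from time $t'$.
\end{proof}

\begin{lemma} \label{lem:collapse}
A run that eventually stays in a box collapsible to $\ms$ ends at $\ms$.
\end{lemma}
\begin{proof}
We use induction on the derivation of the box $B$; the case $\set{\ms}$ is
trivial. Let the run stay in $B$ from time $t$, and take a round $[t,t']$.
If $B$ comes from $C$ by (R1), then from time $t'$ the run stays in
$B^+ \subseteq C$. If $B$ comes from (R2), then one term of the sequence
contains the finitely many states $x(t),\dots,x(t')$. That term is
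invariant, so the run stays in it by Lemma~\ref{lem:round}(c). In both cases
the induction hypothesis applies.
\end{proof}

For necessity we have to construct runs. The point of the next lemma is that
a schedule can keep old data in use for long enough to compute any finite
part of the invariant box that the data generate.

\begin{lemma} \label{lem:realize}
Let $S_0, S_1, \dots$ be finite nonempty subsets of $M$ with
$S_{n+1} \subseteq [S_n]^+$ for all $n$. Then there is a run, whose history
lists each point of $S_0$ once, that visits every point of $S_n$ at some
time $t \ge n$.
\end{lemma}
\begin{proof}
We build the run in finite nonempty stages, with every processor active at
every step. Stage $n$ begins at a time $t_n \ge n$ and visits all of $S_n$.
Stage $0$ is the history.

Suppose that stage $n$ is complete. Call $y \in M$ \emph{available} if each
$y_j$ equals $x_j(u)$ for some time $u \ge t_n$ at which the run has already
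been defined. The available points form a box containing $S_n$. If $y$ is
available, then one more step, in which all processors read $y$, makes
$\sigma(y)$ available. Hence each finite box $H_l$ in the
expression~\eqref{eq:hull} for $[S_n]$ can be made available in finitely
many steps.

For each $z \in S_{n+1}$, choose $y^1,\dots,y^k \in [S_n]$ with
$z_i = \sigma_i(y^i)$. Make these points available, and then take a step in
which processor $i$ reads $y^i$. The resulting state is $z$. These steps,
for all $z \in S_{n+1}$, form stage $n+1$.

Stage $n+1$ reads only from times at least $t_n$, so the schedule is
admissible.
\end{proof}

\begin{lemma} \label{lem:canonical}
Let $\ms$ be a fixed point of $\sigma$. Order the set
\[
  \Gamma = \set{\,[S] : S \subseteq M \text{ finite},\ \ms \in S\,}
\]
by inclusion, and let $B \prec C$ mean $B \subseteq C^+$. Then $\Gamma$ is a
scale, and the following hold.
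\begin{enumerate}
\item[(a)] There is a product ultrametric with $d(m,\ms) = [\set{m,\ms}]$.
  It satisfies $B(\ms;C) = C$, and $\sigma$ contracts towards $\ms$.
\item[(b)] Let $C_0 \succ C_1 \succ \cdots$ be a descent, let $C_0 = [S_0]$
  with $S_0$ finite, and let $y_n \in C_n$ for $n \ge 1$. Then some run,
  whose history lists each point of $S_0$ once, visits each $y_n$ at a time
  $t \ge n$.
\item[(c)] Every grounded element of $\Gamma$ is collapsible to $\ms$.
\end{enumerate}
\end{lemma}
\begin{proof}
The least element is $\set{\ms}$, and $[S] \vee [S'] = [S \cup S']$. For $C$
in $\Gamma$, the set $C^+$ is an invariant box with
$\ms \in C^+ \subseteq C$, and it is monotone in $C$. Axioms (S1)--(S3)
follow.

(a) For $a \in M_i$, let $n^{i,a}$ be $\ms$ with its $i$th coordinate
replaced by $a$. Take the heights $h_i(a) = [\set{n^{i,a},\ms}]$. A box
containing $\ms$ contains $m$ exactly when it contains every $n^{i,m_i}$.
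Hence $d(m,\ms) = [\set{m,\ms}]$, and this is included in $C \in \Gamma$
exactly when $m \in C$. The invariant box $[\set{m,\ms}]^+$ contains
$\sigma(m)$ and $\ms$, so $d(\sigma(m),\ms) \prec d(m,\ms)$.

(b) For $n \ge 1$, let $S_n$ be a finite generating set of $C_n$ with $y_n$
added. Then $S_{n+1} \subseteq C_{n+1} \subseteq [S_n]^+$ for all $n \ge 0$,
and Lemma~\ref{lem:realize} applies.

(c) Suppose that $C \in \Gamma$ is not collapsible. By (R1), neither is
$C^+$. This set is countable, say $C^+ = \set{z_0,z_1,\dots}$, and so it is
the union of the increasing sequence $[\set{\ms,z_0,\dots,z_n}]$. Each term
is $\prec C$, and by (R2) some term is not collapsible. Repeating the
argument gives a descent from $C$ through boxes that are not collapsible.
It never reaches $\set{\ms}$, so $C$ is not grounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In either version of (2), the radius $r_0$ of Lemma~\ref{lem:descent} is
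grounded for each run under consideration. Some $r_n$ is therefore $0$, and
the run ends at $\ms$. So (2) implies (1). Either version of (3) implies the
corresponding version of (1), by Lemmas~\ref{lem:round}(a)
and~\ref{lem:collapse}.

Now let $\sigma$ be an ACO with fixed point $\ms$, and take the ultrametric
of Lemma~\ref{lem:canonical}. The synchronous orbit of any point $m$ reaches
$\ms$, so
\[
   d(m,\ms) = [\set{m,\ms}] = [\set{m}].
\]
If a descent from this element never reached $0$, we could apply
Lemma~\ref{lem:canonical}(b) with $S_0 = \set{m}$ and all $y_n \neq \ms$.
That would give a run with $e = 0$ that does not end at $\ms$. Hence
$d(m,\ms)$ is grounded, which proves (2), and Lemma~\ref{lem:canonical}(c)
proves (3). If $\sigma$ is robust, the same argument applies to $[S_0]$ for
every finite $S_0$ containing $\ms$. All elements of $\Gamma$ are then
grounded and collapsible.
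\end{proof}

The robust case can be put in the form of Banach's theorem, with no prior
knowledge of the fixed point. A \emph{dislocated} ultrametric~\cite{HS11} is
defined like an ultrametric, except that a point may have nonzero distance
from itself. Distance zero still implies equality.

\begin{theorem} \label{thm:banach}
The operator $\sigma$ is a robust ACO if and only if there is a product $p$
of dislocated ultrametrics, with values in a scale whose elements are all
grounded, such that
\[
   p(\sigma(m),\sigma(n)) \prec p(m,n) \quad \text{for all } m, n \in M.
\]
\end{theorem}
\begin{proof}
If $\sigma$ is robust, take $d$ from Theorem~\ref{thm:main} and set
$p_i(a,b) = d_i(a,\ms_i) \vee d_i(b,\ms_i)$. Then
$p(m,n) = d(m,\ms) \vee d(n,\ms)$, and the inequality follows from (S2) and
(S3).

Conversely, for any $m$, the values $p(\sigma^j(m),\sigma^{j+1}(m))$ form a
descent. One of them is $0$, which yields a fixed point $\ms$ with
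$p(\ms,\ms) = 0$. Redefining each $p_i$ to be $0$ on the diagonal gives a
product ultrametric $d$ with $d(m,\ms) = p(m,\ms)$ for all $m$. Taking
$n = \ms$ shows that $\sigma$ contracts towards $\ms$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Recovery and extension of previous theorems}
\label{sec:previous}

Earlier conditions arise from particular choices of scale. We now recover
them, and supply converses. In this section $\ms$ is a fixed point of
$\sigma$, and runs may have any finite history.

\subsection{Finitely many distances}

Suppose that $\sigma$ has no other fixed point, and is strictly contracting
on orbits for a product ultrametric with finitely many totally ordered
values. That is, $d(\sigma(m),\sigma^2(m)) < d(m,\sigma(m))$ whenever
$m \neq \sigma(m)$. Each orbit then reaches $\ms$ in steps of strictly
decreasing length, so $d(m,\ms) = d(m,\sigma(m))$, and $\sigma$ contracts
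towards $\ms$. Thus Theorem~\ref{thm:main} contains the sufficiency half of
Gurney's theorem, once uniqueness and the product structure are assumed. It
also contains the convergence criterion of~\cite{DZG20}, on taking the
heights $h_i(a) = d_i(\ms_i,a)$.

In the next theorem, the equivalence of (1) and (2), and the fact that they
imply (3), are essentially known~\cite{UD90,Gurney17,DZG20}. We include the
converse to show exactly how far those conditions reach. Let $M^{(0)} = M$
and $M^{(n+1)} = (M^{(n)})^+$.

\begin{theorem} \label{thm:finite}
For $K \in \NN$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\sigma$ contracts towards $\ms$ in a product ultrametric with
  values in the standard scale $\set{0,\dots,K}$.
\item[(2)] $M^{(K)} = \set{\ms}$.
\item[(3)] Whenever $0 = t_0 < \dots < t_K$ and each $[t_n,t_{n+1}]$ is a
  round of a run $x$, we have $x(u) = \ms$ for all $u \ge t_K$.
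\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:plus}, (1) implies (2). Given (2), let $h_i(a)$ be the number
of $n \le K$ with $a \notin M^{(n)}_i$. For $n < K$, a point of
$M^{(n)} \setminus M^{(n+1)}$ has distance $K-n$ from $\ms$, and is mapped
into $M^{(n+1)}$. This proves (1). Also, (2) implies (3) by
Lemma~\ref{lem:round}(b).

Assume (3), and let $z \in M^{(K)}$. Starting from $S_K = \set{z}$, choose
finite sets $S_n \subseteq M^{(n)}$ such that the $i$th coordinate of each
point of $S_{n+1}$ lies in $\sigma_i(S_n)$, for every $i$. Form a run with
all processors always active, which lists $S_0$ as its history, lists each
$S_{n+1}$ by reading from the listing of $S_n$, and then continues
synchronously. If the listing of $S_n$ begins at $t_n$, then each
$[t_n,t_{n+1}]$ is a round. Hence $z = x(t_K) = \ms$.
\end{proof}

If $M$ is finite and $\sigma$ is an ACO, then $C, C^+, C^{++}, \dots$ is a
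descent in the scale of Lemma~\ref{lem:canonical}, for each $C = [\set{m}]$.
It reaches $\set{\ms}$. This recovers the finite converse of~\cite{UD90},
with an outermost box that depends on the starting point.

\subsection{Totally ordered distances}

Next we keep a total order, as in~\cite{Gurney17}, but drop the restriction
to finitely many values.

\begin{theorem} \label{thm:total}
The operator $\sigma$ contracts towards $\ms$ in some product ultrametric
with totally ordered values if and only if every run that visits only
finitely many states ends at $\ms$.
\end{theorem}
\begin{proof}
Given such an ultrametric and such a run, the descent of
Lemma~\ref{lem:descent} takes finitely many values. It strictly decreases
until it reaches $0$, so the run ends at $\ms$.

For the converse, let $\mathcal{F}$ be the set of finite boxes containing
$\ms$. If $F \in \mathcal{F}$ and $F \subseteq F^+$, then a run can list $F$
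over and over, computing each listing from the previous one. By hypothesis,
this forces $F = \set{\ms}$.

For any $F \in \mathcal{F}$, define $F_0 = F$ and
$F_{n+1} = F_n \cap F_n^+$. These boxes contain $\ms$, and they stabilize at
some $F_N \subseteq F_N^+$. So $F_N = \set{\ms}$. For $a \in M_i$, let
$g_i^F(a)$ be the number of $n \le N$ with $a \notin (F_n)_i$. This vanishes
exactly at $\ms_i$. Suppose that $m \neq \ms$, and that both $m$ and
$\sigma(m)$ are in $F$. Then $m \in F_n \setminus F_{n+1}$ for some $n < N$,
and
\[
  \sigma(m) \in F \cap F_0^+ \cap \dots \cap F_n^+ = F_{n+1}.
\]
Consequently
\begin{equation} \label{eq:local}
   \max_i g_i^F(\sigma_i(m)) < N - n = \max_i g_i^F(m_i).
\end{equation}

The sets $\set{F \in \mathcal{F} : S \subseteq F}$, for finite
$S \subseteq M$, have the finite intersection property. Choose an
ultrafilter $\mathcal{U}$ containing them all. Let $\Gamma$ be the totally
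ordered ultrapower $\NN^{\mathcal{F}}/\mathcal{U}$, and let $h_i(a)$ be the
class of $F \mapsto g_i^F(a)$. These heights vanish exactly at $\ms_i$. For
each $m \neq \ms$, inequality~\eqref{eq:local} holds on a set in
$\mathcal{U}$, and hence $\max_i h_i(\sigma_i(m)) < \max_i h_i(m_i)$.
\end{proof}

\subsection{Convergence in the limit}

Numeric iterations usually approach their fixed point without reaching it.
The same lemmas give an exact condition for this case. The operator need not
be continuous, and the ultrametric need not induce the topology.

\begin{theorem} \label{thm:limit}
Let each $M_i$ be a topological space. Every run converges to $\ms$ if and
only if $\sigma$ contracts towards $\ms$ in a product ultrametric with the
following property: for every descent $(r_n)$ in its scale, each
neighborhood of $\ms$ contains some $B(\ms;r_n)$.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem:descent}. For necessity, use the ultrametric
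of Lemma~\ref{lem:canonical}. If a neighborhood $U$ contains no term of a
descent $(C_n)$, choose $y_n \in C_n \setminus U$. Part (b) of that lemma
gives a run that is outside $U$ infinitely often.
\end{proof}

For example, suppose that
$\|\sigma(m) - \ms\| \le c\,\|m - \ms\|$, with $0 < c < 1$, in a weighted
maximum norm $\|m\| = \max_i w_i \|m_i\|_i$. Then we may take
$h_i(a) = w_i\|a - \ms_i\|_i$ in the scale with constant $c$. Likewise,
suppose as in~\cite{Bertsekas83} that there are boxes
$M = X_0 \supseteq X_1 \supseteq \cdots$ with
$\sigma(X_n) \subseteq X_{n+1}$, which have intersection $\set{\ms}$ and
eventually lie in each of its neighborhoods. Then we take $c = 1/2$ and, for
$a \neq \ms_i$, put $h_i(a) = 2^{-n}$ for the last $n$ with
$a \in (X_n)_i$.

\section{Limits of simpler criteria}
\label{sec:limits}

We now show why Theorem~\ref{thm:main} departs from its predecessors. Most
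of the examples have the following form. Take a set $X$ with an element
$\bot$ and a binary operation, where every product that is not listed equals
$\bot$. Put
\[
   M = X \times X, \qquad \sigma(a,b) = (a \cdot b,\ a \cdot b),
   \qquad \ms = (\bot,\bot).
\]
In each example $\ms$ is fixed. So it is the only possible center of
contraction, if distances to the center are grounded or totally ordered.
If $\sigma$ contracts towards $\ms$ in a product ultrametric, then
$h(a) = d((a,a),\ms)$ vanishes exactly at $\bot$, and
\begin{equation} \label{eq:height}
   h(a \cdot b) \prec h(a) \vee h(b) \quad \text{for all } a, b \in X.
\end{equation}
Conversely, any such $h$, used as the height on both coordinates, makes
$\sigma$ contract towards $\ms$.

\subsection{Finite examples}

The ultrametric in Gurney's theorem can be read either as arbitrary or as a
product. The theorem fails on both readings, even for operators with a
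unique fixed point.

For the first reading, let $\sigma(a,b) = (a+b,\,a+b)$ on $(\ZZ/2\ZZ)^2$.
Let $\tau(m)$ be the number of synchronous steps from $m$ to $(0,0)$, and
put $d(m,n) = \max(\tau(m),\tau(n))$ for $m \neq n$. Then $\sigma$ is
non-expanding and strict on orbits. But $[\set{(1,0)}] = M = M^+$, so
Lemma~\ref{lem:realize}, with every $S_n = \set{(1,0)}$, shows that $\sigma$
is not an ACO.

For the second, let $\sigma(a,b,c) = (0,\,ac,\,b)$ on $\set{0,1}^3$. Here
$M^{(3)} = \set{(0,0,0)}$, so $\sigma$ is a robust ACO. Take any product
ultrametric, and put $w_i = d_i(0,1)$. Non-expansion on the pair $(1,0,0)$,
$(1,0,1)$ requires $w_2 \le w_3$. Both steps of the orbit
$(0,1,0) \mapsto (0,0,1) \mapsto (0,0,0)$ then have length $w_3$. So
$\sigma$ cannot be both non-expanding and strict on orbits, even with
partially ordered distances.

The two versions of Theorem~\ref{thm:main} also differ on finite sets. Let
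$X = \set{\bot,1,2,3}$, with $1 \cdot 2 = 2$, $2 \cdot 3 = 3$ and
$3 \cdot 1 = 1$. Each state lies in a box $\set{\bot,a,b}^2$, where
$a \cdot b = b$ is one of these rules. This box maps into $\set{\bot,b}^2$,
which maps to $\ms$, so $\sigma$ is an ACO. Since $M^+ = M$, it is not
robust, and no finite nested sequence leads from $M$ to $\ms$. In
particular, the converse of~\cite{UD90} does not hold in the global form
quoted in~\cite[Theorem~1]{Gurney17}.

\subsection{Well-founded orders}

One might hope to use a well-founded order on distances, and so dispense
with a separate notion of descent. This is impossible, even after
restricting to the box generated by one starting point.

\begin{theorem} \label{thm:nowf}
There is a robust ACO on two processors, with a countable state space
$M = [\set{m}]$ generated by one point, such that every scale satisfying
condition (2) of Theorem~\ref{thm:main} contains an infinite chain
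$r_0 > r_1 > \cdots$. In particular, it does not contract towards its fixed
point in any product ultrametric with well-ordered values.
\end{theorem}
\begin{proof}
Let $X$ consist of $\bot$, $f$, $s$, and elements $c_n$ and $u_n$ for
$n \in \NN$. The products are
\begin{align*}
  s \cdot c_n &= c_{n+1}, & c_n \cdot u_n &= s, & u_n \cdot c_n &= u_n,\\
  f \cdot f &= u_0, & f \cdot u_n &= u_{n+1}, & u_n \cdot f &= c_n.
\end{align*}
The element $f$ generates $X$, so $M = [\set{(f,f)}]$.

We first show that $M$ is collapsible. Put
\[
  A_{j,N} = \set{\bot,s} \cup \set{u_n : n < N} \cup \set{c_n : n \ge j},
  \qquad D_N = \set{\bot} \cup \set{c_n : n \ge N}.
\]
Products of elements of $A_{j,N}$ lie in $A_{j+1,N}$. Products of elements
of $A_{N,N}$ lie in $D_N$, and products of elements of $D_N$ equal $\bot$.
So $A_{0,N} \times A_{0,N}$ is collapsible, by $N+2$ uses of (R1). By (R2),
so is the union of these boxes, which is $(X \setminus \set{f})^2$. No
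product equals $f$, so one more use of (R1) gives $M$. Hence $\sigma$ is a
robust ACO.

Now take any ultrametric as in condition (2), and its function $h$. The ball
of radius $h(f)$ about $\ms$ is an invariant box containing $(f,f)$, so it
is all of $M$. Every finite join of values of $h$ is therefore at most
$h(f)$, and is grounded.

Let $r_n = h(s) \vee h(c_n)$. By~\eqref{eq:height} we have
$h(c_{n+1}) \prec r_n$, and so $r_{n+1} \le r_n$. Suppose that equality
holds, and put
\[
   R = h(s) \vee h(c_n) \vee h(u_n) = h(s) \vee h(c_{n+1}) \vee h(u_n).
\]
Each of $s$, $c_{n+1}$ and $u_n$ is a product of two elements of
$\set{s,c_n,u_n}$. So each term in the second expression is $\prec R$, and
(S3) gives $R \prec R$. This is impossible, because $R$ is nonzero and
grounded. Hence $r_{n+1} < r_n$ for all $n$.
\end{proof}

This operator has no transfinite sequence of nested boxes either. Suppose
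that $M$ were covered by an increasing family of boxes $C_\xi$, indexed by
ordinals, with $C_0 = \set{\ms}$ and
$\sigma(C_\xi) \subseteq \bigcup_{\eta<\xi} C_\eta$ for $\xi > 0$. Then the
heights $h_i(a) = \min\set{\xi : a \in (C_\xi)_i}$ would give well-ordered
distances.

\subsection{Other execution models}

Finite and totally ordered distances each match a property of runs, by
Theorems~\ref{thm:finite} and~\ref{thm:total}. Well-ordered distances behave
differently. Regard the operators on $\NN \times \NN$ as a Polish space,
with the topology of pointwise convergence. Let $W$ be the set of operators
that contract towards some point in a product ultrametric with well-ordered
values.

We use three standard facts~\cite{Kechris95}; completeness refers to
continuous reductions. The set of well-founded trees on $\NN$ is
$\PiOne$-complete. A $\PiOne$-complete set is not analytic, and a
$\SigTwo$-complete set is not $\PiOne$. Finally, for each $\SigTwo$ set
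$A \subseteq \NN^\NN$ there is a tree $T$ on
$\NN \times \set{0,1} \times \NN$ such that $z \in A$ exactly when, for some
$\xi \in \set{0,1}^\NN$, the tree
\[
  T(z,\xi) = \set{u \in \NN^n : n \in \NN,\ (z|n,\ \xi|n,\ u) \in T}
\]
is well-founded. Here $z|n$ is the prefix of $z$ of length $n$.

Part (a) below is analogous to known results on fair
termination~\cite{Harel86}. The inequalities used for part (b) are an
ordinal version of max-atom constraints~\cite{BNR08}.

\begin{theorem} \label{thm:complexity}
Among the operators on $\NN \times \NN$:
\begin{enumerate}
\item[(a)] the set of ACOs and the set of robust ACOs are both
  $\PiOne$-complete;
\item[(b)] the set $W$ is $\SigTwo$-complete, by reductions whose values are
  all robust ACOs.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For each of the countably many choices of $\ms$, both definitions
quantify a Borel condition universally over histories and schedules. So both
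sets are $\PiOne$.

Given a tree $T$ on $\NN$, let $X = \NN^{<\NN} \cup \set{\bot}$. For $t$ in
$T$, define $t \cdot t = t^\frown 0$ and
$t \cdot (t^\frown n) = t^\frown (n+1)$. The operator depends continuously
on $T$. If $T$ is well-founded, with rank function $\rho$, put
$h(t) = 2 + \rho(t)$ for $t \in T$, and $h(t) = 1$ for other sequences. This
satisfies~\eqref{eq:height}, so $\sigma$ is a robust ACO. Conversely, let
$\sigma$ be an ACO, and take $h$ from Theorem~\ref{thm:main}. By induction
on $n$, \eqref{eq:height} gives $h(t^\frown n) \prec h(t)$ for all $t \in T$.
An infinite branch would give a descent from the grounded element
$h(\emptyset)$ that avoids $0$. So $T$ is well-founded.

(b) Membership of $W$ asserts the existence of a point $\ms$ and of a total
preorder on two copies of $\NN$, which compares the heights. The preorder
must satisfy Borel conditions and be well-founded. So $W$ is $\SigTwo$.

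For hardness, we first encode inequalities as operators. Let $V$ be a
countable set and $R \subseteq V^3$. A \emph{solution} of $R$ is a function
$g$ from $V$ to the ordinals such that $g(c) < \max(g(a),g(b))$ for every
$(a,b,c) \in R$. Let $X$ consist of $\bot$, the elements of $V$, and new
elements $p_r$ and $q_r$ for $r \in V^3$. For $r = (a,b,c) \in R$, define
\[
   p_r \cdot a = p_r, \qquad a \cdot p_r = q_r, \qquad q_r \cdot b = c,
\]
and call the resulting operator $\sigma_R$.

If an ordinal-valued $h$ satisfies~\eqref{eq:height}, then these rules give
in turn $h(p_r) < h(a)$, $h(q_r) < h(a)$, and $h(c) < \max(h(a),h(b))$. So
$h$ solves $R$. Conversely, given a solution $g$, put
\[
  h(\bot) = 0, \quad h(p_r) = 1, \quad
  h(q_{(a,b,c)}) = \omega\, g(a) + 2, \quad
  h(v) = \omega\, g(v) + 3 \ \ (v \in V).
\]
This satisfies~\eqref{eq:height}. Hence $\sigma_R \in W$ exactly when $R$ has
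a solution.

Moreover, $\sigma_R$ is a robust ACO whenever each finite subset of $R$ has a
solution. To see this, enlarge the set of values in a given history to a
finite set $Y \ni \bot$ such that, if $Y$ contains $p_r$ or $q_r$, then it
contains both, and also the entries of $r$. Then $Y \times Y$ is invariant.
A solution of $\set{r \in R : p_r \in Y}$ gives~\eqref{eq:height} on $Y$, by
the same formulas. Theorem~\ref{thm:main}, applied to $Y \times Y$, shows
that every run with this history ends at $\ms$.

Now let $A$ be a $\SigTwo$ set, with its tree $T$. Let $V$ consist of symbols
$s$, $v_t$ and $w_{t,u}$, where $t \in \set{0,1}^n$ and $u \in \NN^n$ for
some $n$. For $z \in \NN^\NN$, let $R_z$ express the inequalities
\begin{enumerate}
\item[(i)] $g(s) < g(v_\emptyset)$;
\item[(ii)] $g(v_t) < \max(g(v_{t^\frown 0}),\, g(v_{t^\frown 1}))$;
\item[(iii)] $g(v_t) < g(w_{t,u})$;
\item[(iv)] $g(w_{t',u'}) < \max(g(s),\, g(w_{t,u}))$, whenever $t'$ and
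  $u'$ have length $n+1$, their prefixes of length $n$ are $t$ and $u$, and
  $(z|(n+1),\,t',\,u') \in T$.
\end{enumerate}
Each product depends on only finitely many entries of $z$, so
$z \mapsto \sigma_{R_z}$ is continuous.

Suppose that $g$ solves $R_z$. By (i) and (ii), there is a binary sequence
$\xi$ with $g(s) < g(v_{\xi|0}) < g(v_{\xi|1}) < \cdots$. By (iii), each
$g(w_{\xi|n,u})$ exceeds $g(s)$. By (iv), these ordinals then strictly
decrease along every edge of $T(z,\xi)$. So that tree is well-founded, and
$z \in A$.

Conversely, let $T(z,\xi)$ be well-founded, and let $\rho$ be its rank
function, extended by $0$ outside the tree. Put $g(s) = \omega + 1$ and
\[
  \bigl(g(v_t),\ g(w_{t,u})\bigr) = \begin{cases}
    \bigl(\omega + 2 + |t|,\ \ \omega + \omega + \rho(u)\bigr)
       & \text{if $t$ is a prefix of $\xi$}\\
    \bigl(|t|,\ \ \omega\bigr) & \text{otherwise.}
  \end{cases}
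\]
Conditions (i)--(iii) are immediate. In (iv), either $t'$ is not a prefix of
$\xi$, and $g(w_{t',u'}) < g(s)$; or it is, and $\rho(u') < \rho(u)$. So $g$
solves $R_z$.

Finally, for any $z$, a finite subset of $R_z$ is solved by the same formula
with an arbitrary $\xi$ and $\rho(u) = \max(L - |u|, 0)$, for large enough
$L$. So every $\sigma_{R_z}$ is a robust ACO.
\end{proof}

Consider any requirement that all executions behave correctly, where
executions range over a Polish space, and correctness is a Borel property of
the operator and the execution. It defines a $\PiOne$ set of operators. By
(b), it cannot be equivalent to membership of $W$. In the other direction,
the existence of a real-valued distance satisfying Borel conditions, such as
Lipschitz inequalities, is an analytic property. By (a), it cannot
characterize the ACOs.

\section{Application to isotone iterations}
\label{sec:isotone}

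Order $\ZZ^k$ coordinatewise, with one processor for each coordinate. An
operator is \emph{isotone} if it preserves this order. The classical
convergence theorems for such operators~\cite{Miellou75,Bertsekas83} enclose
the starting point in an interval $[l,u]$ with $l \le \sigma(l)$ and
$\sigma(u) \le u$. Related results treat continuous-time
systems~\cite{FBJ16} and inflationary maps of finite lattices~\cite{GG26}.

Such an interval need not exist. Consider the isotone map
\[
  \sigma(a,b) = \begin{cases}
     (0,\ b+1) & a \ge 1\\
     (0,\ b - \operatorname{sgn} b) & a \le 0.
  \end{cases}
\]
Every orbit reaches $(0,0)$, but no $u \ge (1,0)$ has $\sigma(u) \le u$. The
box $[\set{(1,0)}]$ contains $(0,b)$ for all $b \ge 0$, and this point takes
$b$ steps to converge. So no finite sequence of nested boxes covers the
starting point $(1,0)$ either. Theorem~\ref{thm:main} needs neither
hypothesis.

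\begin{theorem} \label{thm:isotone}
Let $\sigma : \ZZ^k \to \ZZ^k$ be isotone, with a fixed point $\ms$. The
following are equivalent.
\begin{enumerate}
\item[(1)] Every synchronous orbit reaches $\ms$.
\item[(2)] If $\ms \le m \le \sigma(m)$ or $\sigma(m) \le m \le \ms$, then
  $m = \ms$.
\item[(3)] $\sigma$ is a robust ACO.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (3) implies (1). The orbit of a point as in (2) moves monotonically
away from $\ms$, so (1) implies (2). Assume (2), and translate so that
$\ms = 0$.

For $l \le 0 \le u$, put $l^0 = l$, $u^0 = u$, and
\[
   l^{n+1} = \min(l, \sigma(l^n)), \qquad u^{n+1} = \max(u, \sigma(u^n)).
\]
By isotonicity, $(l^n)$ is non-increasing and $(u^n)$ is non-decreasing.
Define the boxes
\[
   J = J(l,u) = \bigcup_n\, [l^n,u^n], \qquad
   J' = \bigcup_n\, [\sigma(l^n),\sigma(u^n)].
\]
Then $\sigma(J) \subseteq J' \subseteq J$. Each finite subset of $\ZZ^k$ lies
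in some $J(l,u)$, so it is enough to prove that all these boxes are
collapsible.

Each $J(l,u)$ is a product of $k$ integer intervals containing $0$. The
absolute values of its $2k$ endpoints lie in the well-ordered set
$\NN \cup \set{\infty}$. There is thus no infinite strictly decreasing
sequence of these boxes, and we may use induction on inclusion. The box
$J(0,0) = \set{0}$ is collapsible, so assume that $(l,u) \neq (0,0)$.

First, $J' \neq J$. If $u \in J'$, then $u \le \sigma(u^n)$ for some $n$, and
so
\[
   0 \le u \le u^n \le u^{n+1} = \sigma(u^n).
\]
By (2), this forces $u = 0$. In the same way, $l \in J'$ forces $l = 0$.

Second, $J'$ is the union of the increasing sequence
$J_n = J(\sigma(l^n),\sigma(u^n))$. Only the inclusion $J_n \subseteq J'$
needs proof. Let $v = \sigma(u^n)$, and let $v^j$ be the upper corners in the
definition of $J_n$. We claim that $v^j \le \sigma(u^{n+j})$. This holds for
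$j = 0$. If it holds for $j$, then $v^j \le u^{n+j+1}$, and hence
\[
   v^{j+1} = \max(v,\sigma(v^j)) \le \sigma(u^{n+j+1}).
\]
The lower corners are treated symmetrically.

Each $J_n$ is therefore a proper subset of $J$, and is collapsible by
induction. Rule (R2) now gives $J'$, and rule (R1) gives $J$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For finitely many processors, asynchronous convergence is equivalent to
contraction in a product ultrametric whose distances to the fixed point are
grounded elements of a scale. The state sets may be arbitrary. The obstacle
for earlier criteria is their reliance on a single chain of boxes: on
infinite sets, a well-founded tree of boxes cannot always be replaced by a
well-ordered chain.

Our necessity proof uses the full freedom of admissible schedules, including
reordered messages and stale reads of a processor's own value. The criterion
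remains sufficient when these are forbidden, but we have not obtained an
exact condition for such models. The case of infinitely many processors,
which arises in logic programming, is also left open.

\end{document}
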